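# On the Best Discount for Integer Frequency Counters with a Large Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many compressors estimate probabilities from integer letter counts, which are discounted and rounded whenever their sum would exceed a threshold $T$. We determine the least worst-case redundancy per letter of this method on long inputs, relative to the best fixed distribution, for a fixed alphabet of size $N$ and $T\to\infty$. If counts are rounded down, as in Mattern's Algorithm RFD, the optimum over all discounts and increments is $(8\ln2-4+o(1))(N-1)/T$ nats. Halving with increment one attains it and is asymptotically the only choice that does. If a rescale may apply any one monotone, non-expanding table to all counters, the constant drops to $e\ln\frac e{e-1}$. This is attained by multiplying by $1-1/e$ and rounding to the nearest integer. For both optimal rules we also find the exact leading terms of the redundancy against piecewise stationary models with at least two segments, when the mean segment length is much larger than $T$.

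## 1 Introduction

**Background.** An adaptive arithmetic coder typically keeps one integer counter per letter and predicts in proportion to these counters. Each observed letter raises its counter by an increment $d$. To keep the sum within a threshold $T$, all counters are occasionally multiplied by a discount $c<1$ and rounded. The threshold is usually dictated by the word size or by the precision of the coder. The discount is usually $1/2$, because halving is cheap.

We ask which discount is best for a given threshold. On a constant input a larger $c$ is better, since it keeps the sum large and wastes less probability on absent letters. However, a larger $c$ also means more frequent rounding, and rounding erases the evidence for rare letters. We resolve this conflict exactly to first order in $1/T$.

**Previous Work.** The coder of Witten, Neal and Cleary [9] halves its counters and rounds up. Howard and Vitter [1] expressed the code length of periodic scaling through a weighted entropy and bounded the additional cost of rounding up.

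Mattern [2] formalized the variant that rounds down as Algorithm RFD and compared it with piecewise stationary models. With $L=(T-N)/d$, his Theorem 4.8 charges $O(L\log L)$ per segment of the competitor and $O((N+cL)\log L)$ per rescale. For $c=O(1/L)$ this gives redundancy $O(s\sqrt n\log n)$ for $n$ letters and $s$ segments. For halving it only gives $O(\log T)$ per letter. Further analysis of such estimators appears in the thesis [4]. The bounds for frequency-based estimators surveyed in [5] all exceed $s\sqrt n$ by logarithmic factors.

Real-valued smoothing achieves $O(s\sqrt n)$ on two letters [3] and $O(s\sqrt{n\log n})$ on any fixed alphabet [5]. More expensive mixtures achieve $O(s\log n)$ [7], and general finite state predictors are studied in [6]. These methods lie outside the class considered here. Szewczyk [8] shows that representing a *known* distribution by $N$ positive integers with sum $T$ costs $\ln\frac T{T-N+1}\approx(N-1)/T$ per letter in the worst case. We use $(N-1)/T$ as our unit.

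**Our Contribution.** Fix $N$ and let $T\to\infty$. We obtain the following worst-case redundancies per letter on long inputs, relative to the best fixed distribution, for increment $d=1$.

| Rescale of a counter $v$ | Redundancy in units of $(N-1)/T$ nats | Status |
|---|---|---|
| $\max\{1,\lfloor v/2\rfloor\}$ | $8\ln2-4\approx1.545$ | optimal among all $c,d$ in Algorithm RFD |
| $\lceil v/2\rceil$ | $2\ln2\approx1.386$ | the rule of [9] |
| $(1-1/e)v$, rounded to nearest | $e\ln\frac e{e-1}\approx1.247$ | optimal among all monotone, non-expanding tables and all $d$ |

In both optimality statements the competing parameters may depend on $T$.

We also replace the two charges in Mattern's theorem by their true values. For halving in Algorithm RFD with $d=1$, a rescale asymptotically costs $(N-1)(4\ln2-2)$ nats and a change of segment costs about $1.23\,T$ nats. For $s\ge2$ and $n/s\to\infty$, tuning $T$ to $n$ and $s$ then gives redundancy $O(\sqrt{sn})$. No parameter choice for Algorithm RFD improves this order.

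Our analysis uses the classical product formula for the Laplace estimator, as do [1, 2], and it groups terms by rescales, as does [1]. The new point is that the cost of a rescale splits into one explicit term per counter, and that for $d=1$ a periodic input attains the largest such term at every rescale.

Section 2 fixes the model. Section 3 studies a single counter and constructs hard inputs. Section 4 proves the three main results, and Section 5 lists what remains open.

## 2 Preliminaries

**Notation.** The alphabet is $\{1,\dots,N\}$, where $N\ge2$ is fixed. Code lengths are ideal and measured in nats. For a vector $a$ we write $|a|$ for the sum of its entries. With $0\ln0=0$, let
$$h(z):=-z\ln z-(1-z)\ln(1-z),\qquad \psi(k,\lambda):=k\ln\frac k\lambda-k+\lambda\ge0 .$$
Terms $o(1)$ refer to $T\to\infty$. Implied constants may depend on $N$ and on other quantities declared fixed. They never depend on $T$, $n$, $s$, the input or the competitor.

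**The Algorithm.** The state is a vector $a$ of $N$ positive integer counters with total $t=|a|$. The parameters are positive integers $T$ and $d$ and a *table* $f$ on the positive integers. A step with letter $x$ proceeds as follows.

1. Code $x$ with probability $a(x)/t$.
2. If $t+d>T$, *rescale*: replace every counter $a(y)$ by $f(a(y))$.
3. Add $d$ to $a(x)$.

An *instance* consists of $T,d,f$ and initial counters that satisfy two conditions.

- **(C1)** $f(1)=1$, and $f(v+1)-f(v)\in\{0,1\}$ for all $v$.
- **(C2)** On no input does the total exceed $T$.

Condition (C1) is what we mean by monotone and non-expanding: a rescale neither reverses the order of two counters nor widens their gap. It also implies that if $f(2)=1$, then $f(v)<v$ for all $v\ge2$. In that case a long run of letter 1 brings all other counters to 1.

*Algorithm RFD* is the case $f(v)=\max\{1,\lfloor cv\rfloor\}$, where $0\le c<1$, $d\le(1-c)(T-N)$, and the initial total is at most $T$. It satisfies (C2) by [2, Lemma 3.3].

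**Redundancy.** A piecewise stationary model partitions the $n$ steps into intervals, called segments, and uses one distribution on each.

**Definition 2.1.** For an instance, $R(n,s)$ is the supremum of its code length minus that of a piecewise stationary model with at most $s$ segments, over all such models and all inputs of length $n$. The *normalized rate* of the instance is
$$\rho:=\frac T{N-1}\,\limsup_{n\to\infty}\frac{R(n,1)}n .$$

When bounding $\rho$ from below we may ignore any fixed prefix of the input. Indeed, mixing the competitor with weight $1/n$ of the uniform distribution covers that prefix at total cost $O(\ln n)$ as $n\to\infty$.

## 3 Rounding – Closeups

**A Single Counter.** Fix $0<c<1$. For integers $1\le u\le v$ and $k=v-u$, define
$$\varphi(v,u):=k\ln\frac k{e(1-c)}+u\ln\frac1c-\ln\frac{(v-1)!}{(u-1)!},\qquad b(v,u):=\ln\frac u{cv}. \tag{1}$$
When $u=f(v)$ we write $\varphi(v)$ and $b(v)$. We will see that $\varphi(v)$ is the cost of rescaling a counter of value $v$. The correction $b(v)$ arises because one letter is coded before the rescale but counted after it.

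**Lemma 3.1.** *With $\varphi=\varphi(v,u)$ and $b=b(v,u)$ we have*
$$\max\{\varphi,\varphi+b\}\le\frac12\ln\frac1c+\frac{|b|}2+\frac{(u-cv)^2}{c(1-c)v}+\frac1{12u}. \tag{2}$$
*If $u=cv+O(1)$, then $\varphi=\frac12\ln\frac1c+O(1/v)$ and $b=O(1/v)$.*

*Proof.* Stirling's formula reads $\ln(v-1)!=(v-\frac12)\ln v-v+\frac12\ln2\pi+\sigma(v)$, where $0<\sigma(v)<\frac1{12v}$. Substituting it into (1) gives
$$\varphi=\frac12\ln\frac1c-\frac b2+\Big[u\ln\frac u{cv}+k\ln\frac k{(1-c)v}\Big]+\sigma(u)-\sigma(v).$$
The bracket is $v$ times a KL divergence, so it is non-negative. By $\ln z\le z-1$ it is at most $(u-cv)^2/(c(1-c)v)$. Both claims follow. ∎

**Definition 3.2.** Let $\frac12\le c<1$, and let $f$ satisfy (C1), $f(2)=1$ and $|f(v)-cv|\le1$ for all $v$. Put $g:=\sup_{v\ge1}\varphi(v)$. We call $f$ *regular with discount $c$* if $\varphi(v)+b(v)\le g$ for all $v\ge2$.

By Lemma 3.1, $g$ is finite. It is positive, since $\varphi(1)=\ln\frac1c$. The table of Algorithm RFD is regular for every $c\ge\frac12$, because then $b(v)\le0$ for $v\ge2$.

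**Lemma 3.3.** *The following tables are regular.*

1. *$f(v)=\max\{1,\lfloor v/2\rfloor\}$, with $c=\frac12$ and $g=4\ln2-2$.*
2. *$f(v)=\lceil v/2\rceil$, with $c=\frac12$ and $g=\ln2$.*
3. *$f(v)=\lfloor cv+\frac12\rfloor$, with $c=1-\frac1e$ and $g=\ln\frac1c$.*

*Proof.* In each case (C1) holds, $f(2)=1$ and $|f(v)-cv|\le\frac12$. We use (1) for small $v$ and (2) for large $v$.

*Table 1.* — We have $\varphi(1)=\ln2$, $\varphi(2)=2\ln2-1$ and $\varphi(3)=4\ln2-2>0.77$. For $v\ge4$, bound (2) is at most $\frac12\ln2+\frac12\ln\frac54+\frac14+\frac1{24}<0.76$.

*Table 2.* — We have $\varphi(1)=\ln2>0.69$. For even $v$, bound (2) is below $0.39$. For $v=3$ we have $b>0$ and $\varphi+b=2\ln2-1+\ln\frac43<0.68$. For odd $v\ge5$, bound (2) is at most $\frac12\ln2+\frac12\ln\frac65+\frac15+\frac1{36}<0.67$.

*Table 3.* — Here $\varphi(1)=\varphi(2)=\ln\frac1c>0.458$ and $b(2)<0$. The next values, rounded up, are

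| $v$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $f(v)$ | 2 | 3 | 3 | 4 | 4 |
| $\max\{\varphi,\varphi+b\}$ | 0.28 | 0.45 | 0.28 | 0.28 | 0.35 |

For $v\ge8$ we have $f(v)\ge5$ and $|b|\le\ln\frac{8c}{8c-1/2}$. Hence (2) is at most $0.230+0.053+0.135+0.017<0.44$. ∎

**Hard Inputs.** Our first input punishes large increments.

**Lemma 3.4.** *Every instance satisfies $R(n,1)\ge\lfloor n/2\rfloor\,d/T$.*

*Proof.* Always supply whichever of the letters 1 and 2 has the smaller counter, breaking ties arbitrarily. Let the competitor be uniform on these two letters. With $\Delta=|a(1)-a(2)|$, a step has redundancy
$$\ln\frac t{2\min\{a(1),a(2)\}}\ge\frac\Delta T .$$
By (C1) the gap in the next step is at least $d-\Delta$. So any two consecutive steps contribute at least $d/T$. ∎

The second input makes the letters $2,\dots,N$ rare and drives their counters around a cycle.

**Lemma 3.5.** *Fix $0<c<1$ and integers $d,u,M\ge1$ and $k\ge0$. Consider instances with increment $d$, $T\to\infty$ and $f(T)/T\to c$. Suppose that the numbers $v_1=u+kd$ and $v_{j+1}=f(v_j)$, $1\le j\le M$, do not depend on $T$, and that $v_{M+1}=u$. Suppose also that some input ends with a rescale step after which the letters $2,\dots,N$ all have counter $u$.*

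*Then this input can be continued by periods of length $(1+o(1))M(1-c)T/d$, each of which has redundancy $(N-1)\Lambda+o(1)$ relative to one fixed distribution, where*
$$\Lambda:=\frac{v_1+\dots+v_M}d\ln\frac1c+k\ln\frac{ckd}{eM(1-c)}-\sum_{i=0}^{k-1}\ln(u+id).$$
*In particular, $\liminf\rho\ge d\Lambda/(M(1-c))$.*

*Proof.* A period consists of $k$ copies of each rare letter, followed by copies of letter 1 up to and including the $M$-th rescale step. The rare counters stay bounded, so letter 1 has counter $T-O(1)$ before each rescale. By (C1) the total afterwards is $f(T)+O(1)=(c+o(1))T$. Thus a period has length $(1+o(1))P$, where $P:=M(1-c)T/d$, and it returns the rare counters to $u$.

*The algorithm.* — The $k$ copies of one rare letter cost $\sum_{i<k}\ln\frac{cT}{u+id}+o(1)$. While the rare counters equal $v_j$, the total runs from $(c+o(1))T$ to $T-O(1)$ in steps of $d$. During this time letter 1 costs
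$$\sum_t-\ln\Big(1-\frac{(N-1)v_j}t\Big)=(N-1)\frac{v_j}d\ln\frac1c+o(1).$$

*The competitor.* — Give each rare letter probability $k/P$. A period then costs $(N-1)k\ln\frac{eP}k+o(1)$, which is read as $0$ if $k=0$. Subtracting yields the claim. All error terms are uniform over the periods. ∎

Suppose that $d=1$, $f(2)=1$ and $f(T)/T\to c\in(0,1)$. Then the lemma applies to every $v$ for which $f(v)$ does not depend on $T$. First bring the rare counters to 1. Supply $v-1$ copies of each rare letter just after a rescale, and then letter 1 until the next rescale. Now take $M=1$, $u=f(v)$ and $k=v-u$. This gives $\Lambda=\varphi(v)$, so
$$\liminf\rho\ge\frac{\varphi(v)}{1-c}. \tag{3}$$

The next lemma handles parameters that vary arbitrarily with $T$.

**Lemma 3.6.** *Consider instances with $T\to\infty$ and $\rho\to\rho^*<2$. Along a subsequence, $d$ is constant, $f(2)=1$, each value $f(v)$ is eventually constant, and $f(T)/T\to c\in(0,1)$. Moreover,*
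$$\rho^*\ge B(c):=\frac{\ln\frac1c+\max\{0,\ \ln\frac1{1-c}-1\}}{1-c}. \tag{4}$$
*The function $B$ decreases strictly on $(0,1-\frac1e]$ and increases strictly on $[1-\frac1e,1)$.*

*Proof.* By Lemma 3.4, $d$ is bounded. Suppose that $f(2)=2$. Once every letter has occurred, all counters stay at least 2. A run of letter 1 then costs at least $2(N-1)/T$ per step, so $\rho\ge2$. Hence eventually $f(2)=1$. Since $f(v)\le v$, a diagonal argument gives the subsequence, with $c\in[0,1]$. In what follows we first bring the rare counters to 1.

*Excluding $c=0$.* — On a run of letter 1 each step costs at least $(N-1)/t$, and $t$ sweeps repeatedly from $o(T)$ to $T-O(1)$. The mean of $T/t$ over a sweep tends to infinity, and so does $\rho$.

*Excluding $c=1$.* — Fix $\varepsilon>0$. Supply letter 2 once every $P=\lfloor\varepsilon T\rfloor$ steps and letter 1 otherwise. The total stays $T-o(T)$ and rescales are $o(T)$ steps apart. So the counter of letter 2 returns to 1 between its occurrences, and each occurrence costs $\ln T-o(1)$. A competitor with probability $1/P$ on letter 2 pays at most $\ln P+1$ per period. Hence $\rho^*\ge(\ln\frac1\varepsilon-1)/((N-1)\varepsilon)$, which is false for small $\varepsilon$.

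*The bound.* — Lemma 3.5 with $u=M=1$ and $k=0$ gives $\rho^*\ge\ln(1/c)/(1-c)$. Next take $u=k=1$ and $M=d$. Every rescale lowers a counter that exceeds 1, so $v_{d+1}=1$. Since $v_1+\dots+v_d\ge2d$, we get $\Lambda\ge\ln\frac1c+\ln\frac1{1-c}-1$. Together these prove (4).

Finally, $\ln(1/c)/(1-c)=\sum_{j\ge0}(1-c)^j/(j+1)$ decreases in $c$. On $[1-\frac1e,1)$ the numerator $\ln\frac1{c(1-c)}-1$ of $B$ is positive and increasing, and its denominator decreases. ∎

## 4 Code Length Analysis

**The Price of a Rescale.** In the next two lemmas we fix a regular table, let $d=1$, and take $T$ large. A rescale then occurs at total exactly $T$ and reduces it to $cT+O(1)$. In particular, (C2) holds.

Let $p$ be a distribution with all $p(y)\ge T^{-2}$, and define
$$W(a):=\ln(|a|-1)!-\sum_y\ln(a(y)-1)!+\sum_ya(y)\ln p(y).$$
Raising $a(x)$ by one raises $W$ by $\ln(p(x)|a|/a(x))$. In a step without a rescale this is exactly the redundancy relative to $p$. For a step with letter $x$ that rescales $a$ to $a'$, define the *price*
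$$\Pi:=W(a)-W(a')+\ln\frac{a'(x)/|a'|}{a(x)/T}.$$
An interval of steps that leads from state $a_{\rm in}$ to state $a_{\rm out}$ then has redundancy
$$W(a_{\rm out})-W(a_{\rm in})+\sum_{\text{rescales}}\Pi . \tag{5}$$

**Lemma 4.1.** *Any $r$ consecutive rescales have total price at most $r\big((N-1)g+O(1/T)\big)+\ln2$.*

*Proof.* We bound one price and then remove an exceptional term by pairing.

*One rescale.* — Let $k(y)=a(y)-a'(y)$ and $m=|k|=(1-c)T+O(1)$. We have $\sum_y\psi(k(y),mp(y))=\sum_yk(y)\ln\frac{k(y)}{mp(y)}$. Inserting (1) therefore gives the identity
$$W(a)-W(a')=\sum_y\varphi(a(y))-\varphi(T,|a'|)-\sum_y\psi(k(y),mp(y)).$$
The last term in the definition of $\Pi$ equals $b(a(x))+O(1/T)$.

The largest counter is at least $T/N$. By Lemma 3.1 its $\varphi$-term cancels $\varphi(T,|a'|)$ up to $O(1/T)$, and its $b$-value is $O(1/T)$. Each of the other $N-1$ counters contributes at most $g$. By regularity this also covers the term $b(a(x))$, unless $a(x)=1$. In that case we call the rescale *exceptional*, and $b(1)=\ln\frac1c\le\ln2$. Thus
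$$\Pi\le(N-1)g+O(1/T)-\sum_y\psi(k(y),mp(y))+\begin{cases}\ln2&\text{if exceptional,}\\0&\text{otherwise.}\end{cases}$$

*Pairing.* — At an exceptional rescale $k(x)=0$, and after that step $x$ has counter 2. So the next rescale removes some $k'\ge1$ from this counter. Let $m'$ be the total amount it removes. The two $\psi$-terms of letter $x$ satisfy
$$\psi(0,mp(x))+\psi(k',m'p(x))=\psi\big(k',(m+m')p(x)\big)+k'\ln\frac{m+m'}{m'}\ge\ln2-O(1/T).$$
No $\psi$-term is used twice. Indeed, each rescale starts at most one pair, the first term of a pair has $k=0$, and the second has $k\ge1$. This cancels every exceptional $\ln2$, except possibly at the last rescale. The unused $\psi$-terms are non-negative and can be dropped. ∎

**The Price of a Segment.** It remains to control the boundary terms in (5). Define
$$\kappa(c):=(1-c)\max_{0\le\theta\le1}\ \sum_{j\ge0}h(\theta c^j).$$
The maximum is attained in $[c,1]$, since for $0<\theta<c$ replacing $\theta$ by $\theta/c$ adds a positive term. Numerically, $\kappa(\frac12)\approx1.23$.

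**Lemma 4.2.** *An interval with $r$ rescales has redundancy at most*
$$r\big((N-1)g+O(1/T)\big)+\kappa(c)T+O(\ln^2T)$$
*relative to $p$. The term $\kappa(c)T$ can be omitted if all counters equal 1 at the start of the interval.*

*Proof.* For non-negative real vectors let $\Psi(a):=\sum_ya(y)\ln\frac{a(y)}{|a|p(y)}\ge0$. This function is homogeneous of degree one. For entries of size $O(T)$, changing them by $O(1)$ changes $\Psi$ by $O(\ln T)$, because $p(y)\ge T^{-2}$. By Stirling's formula, $W(a)=-\Psi(a)+O(\ln T)$ for every state $a$.

*Splitting the rescales.* — Let $J_0=\lceil\ln T/\ln\frac1c\rceil$ and $J=\min\{r,J_0\}$. We bound all but the first $J$ prices by Lemma 4.1. Let $a_0,\dots,a_{J-1}$ be the states just before the first $J$ rescales. The price at $a_j$ is $-(1-c)\Psi(a_j)+O(\ln T)$. Up to $O(\ln^2T)$, the rest of (5) is therefore
$$\Psi(a_{\rm in})-(1-c)\sum_{j<J}\Psi(a_j)-\Psi(a_{\rm out}). \tag{6}$$
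If all counters start at 1, then (6) is at most $\Psi(a_{\rm in})=O(\ln T)$. This proves the last claim.

*Old counts persist.* — If $a\le a^*$ entrywise, then
$$\Psi(a^*)\ge\Psi(a)-|a^*|\,h(|a|/|a^*|). \tag{7}$$
To see this, apply $(\alpha+\beta)\ln(\alpha+\beta)\ge\alpha\ln\alpha+\beta\ln\beta$ to the entries of $a$ and $a^*-a$, and drop $\Psi(a^*-a)\ge0$.

Put $\theta=|a_{\rm in}|/T$. Since $f(v)\ge cv-1$, every state reached after exactly $j$ rescales is entrywise at least $c^ja_{\rm in}-\frac1{1-c}$. Also, $z\,h(A/z)$ increases in $z\ge A$. So (7) gives
$$\Psi(a_j)\ge c^j\Psi(a_{\rm in})-Th(\theta c^j)-O(\ln T).$$
If $J=r$, the same argument gives this inequality for $a_{\rm out}$ with $j=J$. If $J=J_0$, that inequality holds trivially, because $c^J\Psi(a_{\rm in})=O(\ln T)$.

*Summing.* — Since $(1-c)\sum_{j<J}c^j+c^J=1$, the multiples of $\Psi(a_{\rm in})$ cancel. Thus (6) is at most
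$$T\Big[(1-c)\sum_{j<J}h(\theta c^j)+h(\theta c^J)\Big]+O(\ln^2T).$$
By concavity $h(zc^i)\ge c^ih(z)$, and hence $h(\theta c^J)\le(1-c)\sum_{j\ge J}h(\theta c^j)$. So the bracket is at most $\kappa(c)$. ∎

**First Main Result.** Both prices are exact, and a single input incurs both.

**Theorem 4.3.** *Fix a regular table with discount $c$. Let $d=1$, let all counters start at 1, and put*
$$F:=\frac{(N-1)g}{1-c}\cdot\frac nT+\kappa(c)(s-1)T .$$

1. *For all large $T$ and all $n,s\ge1$, we have $R(n,s)\le F+O(n/T^2+s\ln^2T)$.*
2. *As $T\to\infty$, we have $\rho\to g/(1-c)$.*
3. *If $s\ge2$, $T\to\infty$ and $n/(sT)\to\infty$, then $R(n,s)=(1+o(1))F$.*

*Proof.* *Part 1.* — Replace each distribution $p$ of the competitor by $(1-NT^{-2})p+T^{-2}$. This increases its code length by $O(n/T^2)$. There are at most $1+n/((1-c)T-N)$ rescales. Now sum Lemma 4.2 over the segments.

*Part 2.* — Part 1 gives the upper bound. For the lower bound take the supremum of (3) over $v$.

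*Part 3.* — The upper bound follows from Part 1. For the lower bound fix $v$ and a large integer $J$. Let $\theta\in[c,1]$ attain $\kappa(c)$, and put $t^*=\min\{T,\lceil\theta T\rceil+N+1\}$. The total takes the value $t^*$ between any two rescales.

The first segment is the periodic input behind (3). It lasts $n-s(J+2)T=(1-o(1))n$ steps and is then prolonged until $t=t^*$. Its initial part and its last, incomplete period cost the competitor $O(\ln T)$. By Lemma 3.5 its redundancy is at least
$$\frac{(N-1)\varphi(v)-o(1)}{1-c}\cdot\frac nT-O(\ln T).$$

The other $s-1$ segments are runs, alternately of letter 2 and of letter 1. They cost the competitor nothing. Each run ends when $t=t^*$ for the first time after its $J$-th rescale, which takes at most $(J+1)T$ steps. We prolong the last run to step $n$.

At the start of a run its letter has counter $\eta T$, where $\eta\le c^J+o(1)$. Suppose that the other counters sum to $A$ while the total grows from $t_1$ to $t_2$. By Stirling's formula these steps cost
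$$\sum_{t_1\le t<t_2}\ln\frac t{t-A}=t_2h(A/t_2)-t_1h(A/t_1)+O(\ln T).$$
Initially $A=(\theta-\eta)T+O(1)$, and a rescale multiplies both $A$ and $t$ by $c$, up to $O(1)$. So the run costs at least
$$T\Big[(1-c)\sum_{j<J}h\big((\theta-\eta)c^j\big)-\theta h(\eta/\theta)-o(1)\Big].$$
As $T\to\infty$ and then $J\to\infty$, the bracket tends to $\kappa(c)$, uniformly over the runs. Finally, choose $v$ with $\varphi(v)$ arbitrarily close to $g$. ∎

Part 2 and Lemma 3.3 give the three constants listed in the introduction.

**Parameter Interaction.** If the threshold can be chosen freely, we can balance the two terms of $F$.

**Example 4.4.** Consider Algorithm RFD with $c=\frac12$, $d=1$ and initial counters 1. Let $s\ge2$ and $n/s\to\infty$. The threshold that minimizes $F$ has order $\sqrt{n/s}$, so Part 3 applies and gives
$$R(n,s)=(C+o(1))\sqrt{(N-1)(s-1)n},\qquad C=2\sqrt{(8\ln2-4)\,\kappa(\tfrac12)}\approx2.76 .$$

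Other parameters can improve this only by a constant factor.

**Proposition 4.5.** *For $s\ge2$ and $n\ge4N^2s$, Algorithm RFD has $R(n,s)=\Omega(\sqrt{sn})$, uniformly over all its parameters.*

*Proof.* Let $D=\lfloor\sqrt{n/s}\rfloor\ge2N$. If $T<10Dd$, Lemma 3.4 suffices. So assume $T\ge10Dd$. Call a state *safe* if, on every input, the next $D$ predictions have $t\ge Dd$. We claim that a safe state is always reached within $2D$ steps. A total below $Dd$ rises to at least $Dd$ within $D$ steps, without a rescale.

*Case 1: $cT\ge3Dd$.* — A rescale step leaves $t\ge cT-N\ge Dd$. So every state with $t\ge Dd$ is safe.

*Case 2: $cT<3Dd$.* — States with $Dd\le t\le T-Dd$ are safe. From a larger total a rescale occurs within $D$ steps, and it leaves $t\le cT+N+d\le5Dd$. This proves the claim.

*The input.* — We use $s$ runs, which cost the competitor nothing. The first, possibly empty, leads to a safe state. Each later run uses whichever of the letters 1 and 2 has the smaller counter at its start. It lasts $\lfloor D/4\rfloor$ steps and then continues to a safe state. This takes at most $3sD\le n$ steps in all, and we prolong the last run to step $n$.

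In the first $\lfloor D/4\rfloor$ steps of each later run, its counter leads the other one by at most $Dd/4$, by (C1). Its letter therefore has probability at most $5/8$. Hence $R(n,s)\ge(s-1)\lfloor D/4\rfloor\ln\frac85$. ∎

**Second Main Result.** We return to a prescribed threshold and compare all parameter choices of Algorithm RFD.

**Theorem 4.6.** *For each $T$ choose any discount $c_T$, increment $d_T$ and initial counters permitted in Algorithm RFD. Then*
$$\liminf_{T\to\infty}\rho\ge8\ln2-4 .$$
*For $c_T=\frac12$, $d_T=1$ and initial counters 1 we have $\rho\to8\ln2-4$. Conversely, if $\rho\to8\ln2-4$, then $c_T\to\frac12$, and for all large $T$ we have $d_T=1$ and $c_T\ge\frac12$.*

*Proof.* Theorem 4.3 and Lemma 3.3 give the limit for halving. For the other claims consider any subsequence with $\rho\to\rho^*\le8\ln2-4<1.546$. Refine it as in Lemma 3.6, so that $d$ is constant and $c_T\to c\in(0,1)$.

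*Case 1: $d\ge2$.* — Since $B(\frac13)>1.64$ and $B(0.7)>1.86$, bound (4) forces $\frac13<c<0.7$. Supply each rare letter once after every rescale. Starting from 1, its counter follows the map $u\mapsto f(u+d)$. This sequence is non-decreasing, and it is bounded by $3d$ because $c_T<\frac34$. So it reaches a fixed point $u$. With $w=u/d$, Lemma 3.5 for $k=M=1$ gives
$$\rho^*\ge\frac d{1-c}\Big(w\ln\frac1c-\ln w-1-\ln(1-c)\Big). \tag{8}$$

First let $d\ge3$, and put $z=1-c\in[0.3,1]$. The minimum of the parenthesis over all $w>0$ is $\ln(\ln(1/c)/z)$. Moreover,
$$\frac{\ln(1/c)}z\ge1+\frac z2+\frac{z^2}3\ge1+0.52z+0.17z^2\ge e^{0.52z}.$$
Thus $\rho^*\ge3\cdot0.52=1.56$.

Now let $d=2$. Since $f(4)\le2$, we have $u\in\{1,2\}$. If $u=1$, the parenthesis in (8) is $\ln\frac2{\sqrt c(1-c)}-1\ge\ln(3\sqrt3)-1$, so $\rho^*>1.9$. If $u=2$, then $f(3)=2$ and hence $c\ge\frac23$. The parenthesis is then at least $\ln\frac92-1$, so $\rho^*>3$. Each possibility contradicts $\rho^*<1.546$.

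*Case 2: $d=1$.* — After a further refinement, all $c_T$ lie in one of the following intervals. We apply (3) with the stated $v$.

| Range of $c_T$ | $v$ | $f(v)$ | Lower bound on $\varphi(v)/(1-c)$ |
|---|---|---|---|
| $[0,\frac13)$ | 1 | 1 | $1.64$ |
| $[\frac13,\frac25)$ | 5 | 1 | $1.63$ |
| $[\frac25,\frac12)$ | 4 | 1 | $1.58$ |
| $[\frac12,\frac23)$ | 3 | 1 | $8\ln2-4$ |
| $[\frac23,\frac34)$ | 4 | 2 | $1.80$ |
| $[\frac34,1)$ | 2 | 1 | $2.69$ |

In the first row $\varphi(1)/(1-c)$ decreases in $c$, so we evaluate it at $\frac13$. In the other rows $c>f(v)/v$, and therefore
$$\frac{\partial\varphi}{\partial c}=\frac{v-f(v)}{1-c}-\frac{f(v)}c>0 .$$
There $\varphi(v)/(1-c)$ is positive and strictly increasing, so we evaluate (1) at the left endpoint.

Only the fourth row is compatible with $\rho^*\le8\ln2-4$, and it forces $c=\frac12$ and $\rho^*=8\ln2-4$. Since the subsequence was arbitrary, both remaining claims follow. ∎

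The worst input for halving is easy to describe. Each rare letter occurs twice between rescales, and its counter is rounded from 3 down to 1. For a discount slightly below $\frac12$, a counter of 4 is rounded down to 1 as well. For a discount slightly above $\frac12$, the drop from 3 to 1 persists and occurs more often.

**Third Main Result.** Finally, we allow the table to be arbitrary.

**Theorem 4.7.** *For each $T$ choose any instance satisfying (C1) and (C2). Then*
$$\liminf_{T\to\infty}\rho\ge e\ln\frac e{e-1}.$$
*For $d=1$, initial counters 1 and $f(v)=\lfloor(1-\frac1e)v+\frac12\rfloor$, the rate $\rho$ converges to this value. Whenever $\rho$ converges to it, $f(T)/T\to1-\frac1e$.*

*Proof.* Apply Lemma 3.6 to any subsequence on which $\rho$ converges to a value below 2. The function $B$ has its unique minimum at $1-\frac1e$, where it equals $e\ln\frac e{e-1}$. This proves the first and the last claim. The second follows from Theorem 4.3 and Lemma 3.3. ∎

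## 5 Conclusion

For a fixed alphabet and a large prescribed threshold, rounding determines the best discount. Within Algorithm RFD, halving with increment one minimizes the worst-case redundancy per letter to first order. Discounting by $1-1/e$ and rounding to the nearest integer lowers that redundancy by about 19%, and no monotone, non-expanding table does better. The result is within 25% of the worst-case cost of merely storing a known distribution in the same counters.

These optimality statements concern long inputs at a given threshold. If $T$, $c$ and $d$ are tuned jointly to $n$ and $s$, we have determined the order $\sqrt{sn}$ for Algorithm RFD but not the best constant. That problem requires an exact analysis for $d>1$, where a counter need not be able to return to its value after a single rescale. Alphabets that grow with $T$ remain open, as do rescales in which the treatment of one counter depends on the others.
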